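# How simple can learning via Nečiporuk's method be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Servedio and Tan showed that Nečiporuk's lower bound method yields exact learning algorithms with non-trivial savings over $2^n$ time. Their result covers full-basis formulas, branching programs, span programs and related models, up to fixed polynomial sizes. Their learner samples subfunctions with membership queries, pre-computes the halving algorithm on the sample, and repairs the subcubes that the sample misses. We give a much shorter proof, in which all three stages disappear. In particular:

1. Our learner has a single update rule: on each counterexample it flips one bit in a table and records the counterexample. Its analysis is one double count.
2. It achieves the same savings over the same range of parameters. It is also deterministic and makes no membership queries.

## 1 Introduction

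A small device cannot compute a function with many different subfunctions. This principle, due to Nečiporuk [Neč66], is one of the oldest sources of lower bounds in complexity theory. How hard is it for a learner to exploit it?

Servedio and Tan [ST17] proposed studying learning algorithms that run in time $2^{n-s(n)}$, for as large a *savings* $s(n)$ as possible, and gave three independent techniques for designing them. Our subject is the theorem behind the most involved of the three: functions with few subfunctions can be learned with savings $n^{\Omega(1)}$ [ST17, Lemma 4.4 and Corollary 4.5]. We do not revisit their other two techniques, which use uniform-distribution learning and random restrictions.

Their proof views the target as a matrix with very many rows, of which few are distinct. If the list of distinct rows were known, the halving algorithm [BF72, Ang88, Lit88] would learn each row from a few counterexamples. There are two obstacles: the list is unknown, and taking majority votes over it separately for every row is too slow. Servedio and Tan find the frequent rows by random sampling with membership queries. They then tabulate every majority vote that the halving algorithm could need. Finally they run the halving algorithm on all rows, detecting and repairing those that were missing from the sample.

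**This work: halving without voting.** We avoid both obstacles by never finding the list and never taking a vote. Any column splits the candidates for a row into those with a 0 there and those with a 1. The majority vote serves to ensure that a counterexample puts the row on the smaller side. But suppose that many rows meet the same split, and that we reverse our prediction each time it is wrong. The rows that receive counterexamples then land on the two sides *alternately*. So every second one lands on the smaller side, although we never learn which side that is.

**Relation to previous work.** From [ST17] we keep the reduction to a matrix with few distinct rows, and the idea of sharing among all rows one table indexed by short labeled samples. Our contribution is that this table need not be computed: it can start at zero and be toggled. Toggling to split a stream evenly is the mechanism of rotor-router walks [PDDK96]. Private histories that index a shared table also appear in two-level branch predictors [YP91].

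Online learning of matrices with few distinct rows was studied by Goldman, Rivest and Schapire [GRS93] and by Goldman and Warmuth [GW95]. There "efficient" means polynomial in the dimensions of the matrix, whereas we need total time nearly linear in the number of rows. Later work on non-trivial savings treats agnostic learning [Kar23] and depth-three circuits [CFPS26]. We know of no proof of the theorem below, even with randomness and membership queries allowed, other than that of [ST17].

### 1.1 Our techniques and results

For $f:\{0,1\}^n\to\{0,1\}$ and $S\subseteq[n]$, let $\mathrm{Num}(f,S)$ count the distinct functions on $\{0,1\}^S$ obtained by fixing the variables outside $S$.

**Theorem 1.** *Let $\beta\ge 0$ and $\delta>0$ be constants with $\beta+\delta<1$. Let $S_1,\dots,S_q$ be given disjoint subsets of $[n]$, each of size $\lceil n^\delta\rceil$. The class of functions $f$ with $\mathrm{Num}(f,S_i)\le 2^{n^\beta}$ for some $i$ can be learned exactly in time $\mathrm{poly}(n)\cdot 2^{n-n^\delta}$, by a deterministic algorithm that uses only equivalence queries.*

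**Corollary 2.** *For some fixed $\varepsilon>0$, each of the following classes has a deterministic exact learner that uses only equivalence queries and runs in time $O(2^{n-n^\varepsilon})$:*

1. *full-basis binary formulas, branching programs, and switching networks of size $n^{1.99}$;*
2. *switching-and-rectifier networks, non-deterministic branching programs, and span programs of size $n^{1.49}$.*

These are Lemma 4.4 and Corollary 4.5 of [ST17], with the randomness and membership queries removed. The proof of Theorem 1 uses no outside results. Corollary 2 follows, as in [ST17], from the classical subfunction counts, whose proofs we recall in Appendix A.

## 2 Preliminaries

**The learning model.** We use exact learning from equivalence queries [Ang88, Lit88]. The learner maintains a circuit computing a hypothesis $h$. As long as $h\ne f$, an adversary supplies a *counterexample*, meaning any $x$ with $h(x)\ne f(x)$, and the learner may then modify its circuit. The running time is the total work done until $h=f$, in the worst case over targets and adversaries. As in [ST17], the learner has random-access memory and updates its hypothesis in place.

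**Rows and columns.** Given $S\subseteq[n]$ with $|S|=k$, we write an input as $(r,c)$. The *row* $r\in\{0,1\}^{n-k}$ assigns the variables outside $S$, and the *column* $c\in\{0,1\}^k$ assigns those in $S$. Put $f_r(c)=f(r,c)$, and let $\mathcal F=\{f_r : r\in\{0,1\}^{n-k}\}$. Thus $|\mathcal F|=\mathrm{Num}(f,S)$.

## 3 Learning with non-trivial savings by flipping bits

### 3.1 The algorithm and its mistake bound

The algorithm $\mathrm{Flip}(S,\ell)$ takes a set $S$ of $k$ variables and an integer $\ell\ge1$. A *history* is a sequence of fewer than $4\ell$ labeled columns $(c,b)\in\{0,1\}^k\times\{0,1\}$, with repetitions allowed. A *cell* is a pair $(\sigma,c)$ consisting of a history and a column. Writing $w=4\ell(k+1)$, the number of cells is
$$2^k\sum_{j=0}^{4\ell-1}2^{j(k+1)}\le 2^w.$$

The algorithm stores a history $H[r]$ for each row, initially empty, and a bit $T[\sigma,c]$ for each cell, initially 0. Its hypothesis is always
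$$h(r,c)=T[H[r],c].$$

> **On a counterexample $(r,c)$:** Flip the bit $T[H[r],c]$, and call its new value $b$. Append $(c,b)$ to $H[r]$. If $H[r]$ now has length $4\ell$, reset it to the empty sequence.

Since the old bit was a wrong prediction, $b=f(r,c)$. The same input may be a counterexample more than once, and the following bound counts every occurrence.

**Lemma 3.1** (Mistake bound). *If $\mathrm{Num}(f,S)\le2^\ell$, then $\mathrm{Flip}(S,\ell)$ receives at most*
$$B:=4\ell\cdot2^{n-k}+2\cdot2^w$$
*counterexamples.*

*Proof.* For a sequence $\sigma$ of labeled columns, let $N(\sigma)$ be the number of functions in $\mathcal F$ that agree with all of its labels. Writing $\circ$ for appending, we have for every column $c$
$$N(\sigma\circ(c,0))+N(\sigma\circ(c,1))=N(\sigma).\tag{1}$$
Call an update that appends $(c,b)$ to $\sigma$ *halving* if $N(\sigma\circ(c,b))\le N(\sigma)/2$. Suppose that the algorithm makes at least $m$ updates, and let $G$ be the number of halving updates among the first $m$. We count these in two ways.

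*By cells.* Fix a cell $(\sigma,c)$. The successive updates that flip its bit append $(c,1),(c,0),(c,1),\dots$, each to the same sequence $\sigma$. By (1), at least one of any two consecutive such updates is halving. So a cell that is flipped $u$ times accounts for at least $(u-1)/2$ halving updates. Summing over cells gives
$$G\ge \frac{m-2^w}{2}.\tag{2}$$

*By rows.* Fix a row $r$ that receives $u$ updates. Its resets divide these into $\lceil u/(4\ell)\rceil$ runs. During a run, $N(H[r])$ starts at $|\mathcal F|\le 2^\ell$ and never increases. It also never falls below 1, because $f_r$ agrees with every label appended. So each run has at most $\ell$ halving updates, and the row accounts for at most $u/4+\ell$ of them. Summing over rows gives
$$G\le \frac m4+\ell\cdot2^{n-k}.\tag{3}$$

Comparing (2) and (3) yields $m\le B$. □

### 3.2 The general learning result

*Proof of Theorem 1.* Take $k=\lceil n^\delta\rceil$ and $\ell=\lceil n^\beta\rceil$. Since $\beta+\delta<1$, we have $w=O(n^{\beta+\delta})\le n-k$ for large $n$. Hence $B\le\mathrm{poly}(n)\cdot2^{n-k}$.

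Run $\mathrm{Flip}(S_i,\ell)$ for $i=1,2,\dots,q$ in turn, abandoning an execution when it receives more than $B$ counterexamples. By Lemma 3.1 some execution is not abandoned, and it ends with $h=f$.

It remains to maintain $h$ as a circuit. Encode a history by its bits, preceded by a 1 and padded on the left with zeros to length $w-k$. A cell is then a $w$-bit address. The circuit consists of two multiplexers, with the contents of $H$ and $T$ as constants: the first uses $r$ to select $H[r]$, and the second uses $(H[r],c)$ to select a bit of $T$. It is built once per execution, in time $\mathrm{poly}(n)\cdot(2^{n-k}+2^w)$. An update rewrites $O(w)$ constants and takes time $\mathrm{poly}(n)$. There are at most $n$ executions, so the total time is $\mathrm{poly}(n)\cdot2^{n-k}$. □

The hypothesis can be evaluated with two table lookups. The bound therefore also holds if each trial is charged for evaluating $h$.

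### 3.3 Instantiating Theorem 1 using Nečiporuk's counts

In each of our six models, size counts the parts that are labeled by variables or their negations. These are the leaves of a formula, the non-sink nodes of a branching program, the labeled edges of a network, or the vectors of a span program over $\mathbb F_2$.

**Fact 3.2** ([Neč66, Pud87, KW93]). *Suppose that $f$ is computed by a device in which $t$ parts are labeled by variables from $S$. Then $\log\mathrm{Num}(f,S)$ is $O((t+1)\log(t+2))$ for the models in item 1 of Corollary 2, and $O((t+1)^2)$ for those in item 2.*

*Proof of Corollary 2.* Let $k=\lceil n^{0.004}\rceil$, and fix $\lfloor n/k\rfloor$ disjoint sets $S_i$ of size $k$. In a device of size $s$, some $S_i$ labels only $t=O(s/n^{0.996})$ parts. By Fact 3.2, $\log\mathrm{Num}(f,S_i)$ is $O(n^{0.994}\log n)$ in item 1 and $O(n^{0.988})$ in item 2. For large $n$, Theorem 1 thus applies with $\beta=0.995$ and $\delta=0.004$, and we may take $\varepsilon=0.003$. □

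## 4 Conclusion

A learner can benefit from the scarcity of subfunctions without identifying any of them in advance. Since ours makes no membership queries, the standard simulation of equivalence queries [Ang88] also turns it into a distribution-free PAC learner that uses random examples alone. We end with two questions.

- The condition $\beta+\delta<1$ serves only to keep the table $T$ small. Can equivalence queries alone give savings $n^\delta$ for all $\beta,\delta<1$?
- Can the learners of [ST17] for LTF-of-$\mathsf{AC}^0$ and Parity-of-$\mathsf{AC}^0$, which rest on a multi-switching lemma, be given an equally elementary analysis?

## A Proof of Fact 3.2

These arguments are classical (see [Juk12, BGMS16]) and are included only for completeness. If $t=0$ then every subfunction is constant, so assume $t\ge1$.

**Formulas.** The paths from the $t$ leaves to the output merge at $t-1$ gates, which cut their union into $2t-1$ segments. Once $r$ is fixed, each segment computes one of the four functions of one bit. These functions determine $f_r$, so $\mathrm{Num}(f,S)\le4^{2t-1}$.

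**Networks.** An edge is active if it is unlabeled or its literal is true. A network accepts if its sink is reachable from its source along active edges. Mark the source, the sink, and the endpoints of the $t$ edges labeled from $S$, for a total of $v\le2t+2$ vertices. Then $f_r$ is determined by which marked vertices can reach which others along the remaining edges that are active under $r$.

A switching network is undirected, so this relation is an equivalence relation and has at most $v^v$ possibilities. For a switching-and-rectifier network, which is directed, it has at most $2^{v^2}$.

**Branching programs.** In a deterministic program, the active edges form a forest with exactly one sink in each component. Forgetting directions therefore gives an equivalent switching network. In a non-deterministic program, replace the arcs leaving a node that tests $x_i$ by two edges labeled $x_i$ and $\neg x_i$, each followed by unlabeled edges to the corresponding successors. This gives an equivalent switching-and-rectifier network. In both cases $2t$ edges are labeled from $S$, and the bounds for networks apply.

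**Span programs.** A span program accepts if its target vector $z$ lies in the span of the vectors whose labels are true. Let $U$ be the span of $z$ and the $t$ vectors labeled from $S$. On input $(r,c)$, let $A_c\subseteq U$ be the span of those among the $t$ vectors whose labels are true, and let $W_r$ be the span of all other vectors with true labels.

If $z=a+y$ with $a\in A_c$ and $y\in W_r$, then $y=z-a\in U$. So $f_r(c)=1$ exactly when $z\in A_c+(W_r\cap U)$, and hence $W_r\cap U$ determines $f_r$. Since $\dim U\le t+1$, the space $U$ has at most $2^{(t+1)^2}$ subspaces. □
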